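# Random Leaky Spiking Networks are Stable at Every Latency on Noisy Inputs, but Not in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) compute over $T$ time steps. We ask whether a long latency $T$ makes a random $L$-layer leaky integrate-and-fire (LIF) classifier sensitive to changing a fraction $\nu$ of its input bits. With leak, the answer depends on the input. For noisy inputs, such as rate-coded data, a wide network changes its label with probability $\tilde{\mathcal O}(\nu^{1/2^L})$ at every latency, and the exponent is optimal. For arbitrary inputs we prove the bound $\tilde{\mathcal O}(T^{1-2^{1-L}}\nu^{1/2^L})$, and we construct inputs on which stability fails at latency $\tilde{\mathcal O}(\nu^{-1/2})$. With one hidden layer, this determines the critical latency up to logarithms.

## 1 Introduction

An SNN passes binary spikes between neurons that keep a state over time, so one altered spike can affect all later computation. Araya, Datres and Kutyniok [1] studied this effect in random networks of width $n$ with $n_L$ classes. For neurons without leak, $\nu=\mathcal O(n^{-1/2})$ and large $n$, their main theorem bounds the probability of a label change by
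$$n_LT^4C(1+\theta)\,\nu^{1/2^{2L+1}}\log^{3/2}n+(L-1)e^{-c\nu^{1/2^{2L-1}}n},\tag{1}$$
where $\theta$ is the threshold. They suspect that the dependence on $T$ comes from the proof. We sharpen (1) and extend it to every leak. For leaky neurons, we show that the dependence on $T$ can be removed for noisy inputs and cannot be removed in general.

**Contributions.**

1. For every leak and all $1/n\le\nu\le1/2$, we obtain the optimal exponent $1/2^L$ in place of $1/2^{2L+1}$. The dependence on $n_L$ becomes polylogarithmic and the width terms disappear. The power of $T$ drops below $1$ with leak and below $2$ without it (Theorem 2).
2. For leaky networks on noisy inputs, we give a bound with no dependence on $T$ (Theorem 3). It yields Fourier concentration at constant degree for classifiers of time series (Corollary 4).
3. For every leak in $(0,1)$, every threshold and every depth $L\ge2$, worst-case stability fails at latency $\mathcal O(\nu^{-1/2}\log(1/\nu))$ (Theorem 5). This matches Theorem 2 for $L=2$.

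**Related Works.** The closest work is [1]. Like it, we follow the Hamming distance from layer to layer. That method, and the square-root growth of the distance, come from the analysis of sign networks by Jonasson, Steif and Zetterqvist [2]; see also [3]. Deterministic perturbation bounds for LIF networks appear in [4], and Cessac [5] related sensitivity to the distance from the threshold. Comparison principles akin to our Lemma A.1 are known [6, 7]. The disjointness argument in Lemma B.2 is in the spirit of Kane [8].

Theorems 3 and 5 have precedents for single neurons. Aperiodic currents produce reproducible spike times [9], whereas periodic currents allow several locked states between which perturbations cause transitions [10]. We prove quantitative statements of this kind for deep classifiers of finite width with noiseless neurons. The effects of leak and rate coding on robustness were studied empirically in [11].

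**Notation.** We write $[a]=\{1,\dots,a\}$, $d_H$ for Hamming distance, $\Phi$ for the standard normal distribution function, and $\operatorname{sign}(0)=1$. The symbol $\tilde{\mathcal O}$ hides powers of $\Lambda=\log(n_L/\nu)$. Constants $c,C>0$ may change between lines. In Theorems 1 and 2 they depend only on the leak and the threshold. Elsewhere they may also depend on $L$ and on the noise level $\eta$ defined below.

## 2 The Discrete-Time LIF Model

We use the model of [1]. A neuron with weights $w\in\mathbb R^n$, leak $\beta\in[0,1]$ and threshold $\theta>0$ responds to $x=(x_t)_{t\in[T]}\in(\{-1,1\}^n)^T$ by
$$u_t=\beta u_{t-1}+w^\top x_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta),\tag{2}$$
with $u_0=0$ and $s_0=-1$. It is *leaky* if $\beta<1$. Put $\tau_t=\sum_{k=0}^{t-1}\beta^k$ and $\tau=\tau_T$. Then $\tau\le1/(1-\beta)$ for leaky neurons, and $\tau=T$ for $\beta=1$.

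**Networks.** Layer $l\in[L]$ consists of neurons (2) whose weights are the rows of $W^{(l)}$. Its input is the spike sequence $s^{(l-1)}$ of the preceding layer, with $s^{(0)}=x$. The label is
$$f^{L,T}(x,W)=\arg\max_{i\in[n_L]}\sum_{t=1}^Ts^{(L)}_{t,i},$$
and ties go to the smallest index.

**Assumptions.** The input and the hidden layers have width $n$, and $n_L\ge2$. All weights are independent $\mathcal N(0,1/n)$ variables, independent of the inputs.

## 3 Noise Sensitivity of Boolean Functions

For two input sequences, let $\nu_t=d_H(x_t,y_t)/n$ and
$$\mathcal P(x,y)=\mathbb P_W\big[f^{L,T}(x,W)\ne f^{L,T}(y,W)\big].$$
For a $\pm1$-valued function $f$ on a cube, $\mathbf{NS}_\nu(f)$ is the probability that $f$ changes when each bit of a uniform input is flipped independently with probability $\nu$. Its average over the weights is $\mathbf{ENS}_\nu$. By [12, Prop. 3.3], the Fourier–Walsh coefficients satisfy
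$$\mathbb E_W\sum_{|S|>k}\hat f(S)^2\le3\,\mathbf{ENS}_{1/k}\qquad(k\ge2).\tag{3}$$

**Definition.** A random input $x$ is *$\eta$-noisy* if, for every $t$ and conditionally on $x_1,\dots,x_{t-1}$, the coordinates of $x_t$ are independent and their variances sum to at least $\eta n$.

Uniform inputs are $1$-noisy. Any fixed sequence becomes $4\rho(1-\rho)$-noisy when its bits are flipped independently with probability $\rho$. Bernoulli rate coding also qualifies if a positive fraction of the intensities stay away from $0$ and $1$.

## 4 Noise stability of SNN classifiers

We begin with one neuron and bound the probability that its spike train changes at all. Full proofs are in the appendices.

**Theorem 1** (Single neuron). *Let $\beta\in[0,1]$, $0<\nu\le1/2$ and $\max_t\nu_t\le\nu$. Then*
$$\mathbb P_w\big[s_t(x)\ne s_t(y)\text{ for some }t\in[T]\big]\le CT\tau\sqrt\nu\,\log^3(1/\nu).$$

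A union bound over the classes covers $L=1$. For deeper networks, the output layer contributes no power of $T$ or $n_L$.

**Theorem 2** (Arbitrary inputs). *Let $\beta\in[0,1]$, $L\ge2$, $1/n\le\nu\le1/2$ and $\max_t\nu_t\le\nu$. Then*
$$\mathcal P(x,y)\le C\,(T\tau)^{1-2^{1-L}}\,\nu^{1/2^L}\Lambda^4 .$$

The reason is that fewer than half of the hidden neurons fire on average. Lowering all weights of an output neuron by the same amount therefore cannot decrease its spike count, and a small shift of this kind dominates the perturbation.

On noisy inputs, the hidden layers contribute no power of $T$ either.

**Theorem 3** (Noisy inputs). *Let $\beta\in[0,1)$, $L\ge2$ and $1/n\le\nu\le1/2$. Let $x$ be $\eta$-noisy. Let $y$ depend arbitrarily on $x$, subject to $\mathbb P[\nu_t>\nu]\le e^{-n^{1/4}}$ for each $t$.*

*(a) For all $n$ and $T$,*
$$\mathbb E\,\mathcal P(x,y)\le C\nu^{1/2^L}\Lambda^3(\Lambda+\log T).$$

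*(b) If $n\ge(n_L/\nu)^C$, then for every $T\ge1$,*
$$\mathbb E\,\mathcal P(x,y)\le C\nu^{1/2^L}\Lambda^4 .$$

For fixed $n_L$, applying (b) with $\max(\nu,n_Ln^{-1/C})$ in place of $\nu$ gives $\mathbb E\,\mathcal P(x,y)=\mathcal O(\nu^c)$ for all $n$ and $T$. So stability is uniform in the latency at every width, including the regime $\nu=\mathcal O(n^{-1/2})$ of [1].

**Corollary 4** (Spectral simplicity). *Let $n_L=2$ and $L\ge2$, and encode the labels as $\pm1$.*

*(i) For static inputs, $\beta\in[0,1]$ and $k\ge2$,*
$$\mathbb E_W\sum_{|S|>k}\hat f(S)^2\le C(T\tau)^{1-2^{1-L}}k^{-1/2^L}\log^4k .$$

*(ii) For $\beta<1$, regard $f^{L,T}$ as a function on $\{-1,1\}^{nT}$. For $2\le k\le n^c$ and every $T$,*
$$\mathbb E_W\sum_{|S|>k}\hat f(S)^2\le Ck^{-1/2^L}\log^4k .$$

*Proof.* By (3) it suffices to bound $\mathbf{ENS}_{1/k}$. For (i), condition on the fraction $D$ of flipped bits and apply Theorem 2 with $\nu=\max(D,1/k)$; the cases $D=0$ and $D>1/2$ are trivial. Then use Jensen's inequality and $\mathbb E\nu\le2/k$. For (ii), we may assume $k\ge6$. Apply Theorem 3(b) with $\nu=3/k$, noting that $\mathbb P[\nu_t>\nu]\le e^{-n/k}$ by Chernoff's bound. ∎

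In [1], concentration is obtained for static inputs at degrees of at least $\sqrt{n\log n}$. Here the degree needed for a given accuracy does not grow with $n$, and in (ii) it does not grow with $T$.

## 5 Tightness of the bounds

We test the upper bounds against lower bounds. The first shows that Theorem 3 needs an assumption on the input.

**Theorem 5** (Instability at polynomial latency). *Let $\beta\in(0,1)$, $L\ge2$ and $n_L=2$. If $1/n\le\nu\le c$ and*
$$C\nu^{-1/2}\log(1/\nu)\le T\le e^{cn},$$
*then there are inputs $x,y$ with $\max_t\nu_t\le\nu$ and $\mathcal P(x,y)\ge c$.*

The input makes a constant fraction of the first layer store, in its firing phase, the parity of about $\nu^{-1/2}$ threshold tests. The perturbation changes exactly one test with constant probability.

The second lower bound is the mechanism of [2], adapted to a positive threshold.

**Proposition 6.** *If $T=1$, $n_L=2$ and $\nu_1=\nu>0$, then $\mathcal P(x,y)\ge c\nu^{1/2^L}$.*

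Hence the exponent of $\nu$ in Theorems 2 and 3 is optimal. For leaky networks with $L=2$, Theorem 2 reads $\tilde{\mathcal O}((T^2\nu)^{1/4})$. Together with Theorem 5, it places the critical latency at $\nu^{-1/2}$ up to logarithms.

## 6 Conclusion

Random leaky SNN classifiers are stable at all latencies on noisy inputs, but only up to polynomial latency on worst-case inputs. Unlike (1), our bounds do not make the dependence on $\theta$ explicit.

**Future directions.** For $L\ge3$, we only locate the critical latency between $\nu^{-1/(2^L-2)}$ and $\nu^{-1/2}$, up to logarithms. We also leave open whether leaky networks are stable uniformly in $T$ on static inputs, and whether Theorem 3(b) needs its width condition.

## Appendix A. Proof of Theorem 1

Write $w=g/\sqrt n$ with $g$ standard Gaussian. Put $\sigma_t=(s_t+1)/2$ and $N_t=\sum_{k\le t}\sigma_k$. For a fixed input $z$, define the *current* $I_t=w^\top z_t$ and the *drive*
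$$A_t=\sum_{k\le t}\beta^{t-k}I_k=\langle g,a_t\rangle,\qquad a_t=n^{-1/2}\sum_{k\le t}\beta^{t-k}z_k .$$
Solving (2) and summing by parts gives
$$u_t=A_t-\theta R_t,\qquad R_t=\sum_{k<t}\beta^{t-1-k}\sigma_k=N_{t-1}-(1-\beta)\sum_{k\le t-2}\beta^{t-2-k}N_k.\tag{4}$$
This defines a neuron for any real drive. A spike requires $A_t\ge\theta$.

The *carry* is $p_t=\beta u_t-\theta\sigma_t$, so that $u_{t+1}=p_t+I_{t+1}$. An initial carry $p_0$ adds $\beta^{t-1}p_0$ to the drive. To *restart* a neuron is to set its carry to zero.

Primes refer to the run on $y$. If the two inputs of a neuron differ in at most $\delta n$ coordinates at each time, then
$$\|a_t\|\le\tau_t,\qquad\|a_t-a'_t\|\le2\tau_t\sqrt\delta.\tag{5}$$
For $\beta<1$, the quantity $R_t$ is bounded, so uniformly in $t$ and $z$,
$$\mathbb P[|u_t|+|p_t|>r]\le Ce^{-cr^2}.\tag{6}$$

**Lemma A.1** (Comparison).

*(i) Suppose that two drives satisfy $A^+_k\ge A_k$ whenever $A_k\ge\theta$. Then $N^+_t\ge N_t$ for all $t$. Moreover, $N^+_{t-1}=N_{t-1}$ implies $R^+_t\le R_t$.*

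*(ii) If two neurons have the same currents and initial carries $p_0+d$ and $p_0$, their counts differ by at most $|d|/\theta+1$.*

*Proof.* (i) We use induction on $t$. If $N^+_{t-1}>N_{t-1}$, there is nothing to prove. If they are equal, (4) gives $R^+_t\le R_t$, so $\sigma_t=1$ implies $\sigma^+_t=1$.

(ii) Let $d\ge0$. By (i), the first neuron has at least as many spikes. While the difference of the potentials is positive it does not increase, and each extra spike reduces it by at least $\theta$. Once it is nonpositive, (i) shows that the first neuron makes no further net gain. ∎

**Lemma A.2** (Distance to the threshold). *For every input, every $t$ and $0<\epsilon\le1/2$,*
$$\mathbb P[|u_t-\theta|\le\epsilon]\le C\epsilon\log^{5/2}(1/\epsilon).$$

*Proof.* We may assume that $\epsilon$ is small. If $\beta=1$, the event places $A_t$ within $\epsilon$ of $j\theta$ for some integer $j\ge1$. A centered Gaussian density decreases on $[0,\infty)$, so each such interval has probability at most $(4\epsilon/\theta)\,\mathbb P[(j-1)\theta\le A_t\le(j-\frac12)\theta]$. These bounds sum to at most $4\epsilon/\theta$. Now let $\beta<1$.

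*Step 1: short runs.* Consider a drive $(B_k-b_k)_{k\le m}$, where $B$ is a centered Gaussian vector and the $b_k\ge0$ are deterministic. We claim that
$$\mathbb P[|u_m-\theta|\le\epsilon]\le Cm^{3/2}\epsilon.\tag{7}$$
Put $\delta=4\epsilon/\theta$, and let $N^\pm$ be the counts for the drives $(1\pm\delta)B-b$. Lemma A.1 gives $N^-_k\le N_k\le N^+_k$.

On the event in (7) we have $B_m\ge u_m\ge\theta/2$, so $\delta B_m\ge2\epsilon$. If $N^+_{m-1}=N_{m-1}$, Lemma A.1 gives $u^+_m\ge u_m+2\epsilon>\theta$. So in all cases $N^+_m\ge N_{m-1}+1$. Likewise, $N^-_{m-1}=N_{m-1}$ implies $u^-_m<\theta$, so $N^-_m\le N_{m-1}$.

The probability is therefore at most $\mathbb EN^+_m-\mathbb EN^-_m$. This is at most $m$ times the total variation distance between the centered Gaussians on $\mathbb R^m$ with covariances $(1\pm\delta)^2\mathrm{Id}$. By Pinsker's inequality, that distance is at most $C\delta\sqrt m$.

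*Step 2: removing the distant past.* Choose $1\le m\le C\log(1/\epsilon)$ with $\beta^m\le\epsilon^2$. If $t\le m$, use (7). Otherwise put $t_0=t-m$. By (6), we may assume $|u_{t_0}|\le1/\epsilon$ at a cost of $C\epsilon$.

Lower $u_{t_0}$ continuously, keeping the later currents fixed. Stop as soon as $u_{t_0}=-1/\epsilon$, or some spike at a time $k\in[t_0,t)$ has $u_k=\theta$. The spikes in $[t_0,t)$ are unchanged, and $u_t$ has moved by at most $2\beta^m/\epsilon\le2\epsilon$.

Thus $|u_t-\theta|\le\epsilon$ implies that one of $m+1$ auxiliary neurons is within $3\epsilon$ of $\theta$ at time $t$. These start from $u_{t_0}=-1/\epsilon$, or from $u_k=\theta$ for some $k\in[t_0,t)$. Each has a deterministic negative initial carry, namely $-\beta/\epsilon$ or $-(1-\beta)\theta$ (the former is zero if $\beta=0$). So (7) applies to each, and a union bound gives $Cm^{5/2}\epsilon$. ∎

*Proof of Theorem 1.* At the first time $t$ at which the trains differ, $R_t=R'_t$, so $|u_t-\theta|\le|A_t-A'_t|$. Put $\epsilon=2\tau\sqrt{\nu\log(1/\nu)}\ge\sqrt\nu$. The claim is trivial if $\epsilon>1/2$. By (5), $\mathbb P[|A_t-A'_t|>\epsilon]\le2\sqrt\nu$. Apply Lemma A.2 and sum over $t$. ∎

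## Appendix B. Proof of Theorem 2

Let $\mathbf e=-(1,\dots,1)/\sqrt n$.

**Lemma B.1** (Firing deficit). *There is $\gamma=\gamma(\beta,\theta)>0$ with the following property. Let $s$ be the output of a layer of width $n$ on any fixed input, and form $a_t$ from $s$. Then $\mathbb P[\langle\mathbf e,a_t\rangle<\gamma\tau_t]\le e^{-cn}$. If $\beta<1$, then also $\mathbb P[\langle\mathbf e,s_t\rangle<\gamma\sqrt n]\le e^{-cn}$.*

*Proof.* Both $\langle\mathbf e,a_t\rangle/\tau_t$ and $\langle\mathbf e,s_t\rangle/\sqrt n$ are averages of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, it suffices to bound their means below by a positive constant. For $\beta<1$, this follows from $\mathbb P[\sigma_k=1]\le\Phi(-\theta(1-\beta))<1/2$.

For $\beta=1$ we need $\mathbb EN_t\le(1/2-c)t$. The neurons with weights $g$ and $-g$ never fire together, so their counts sum to at most $t$. Each count is also at most $\max_{k\le t}|A_k|/\theta$. It therefore suffices to show that $\mathbb P[\max_{k\le t}|A_k|\le\theta t/4]\ge c$.

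Put $J=\lceil128/\theta^2\rceil$ and $k_j=\lceil jt/J\rceil$ for $j\in[J]$. Every $k\in[t]$ is within $t/J$ of some $k_j$. By Cauchy–Schwarz, the desired event holds if
$$\sum_{k\le t}I_k^2\le2t\qquad\text{and}\qquad|A_{k_j}|\le\theta t/8\quad(j\in[J]).$$
These conditions define symmetric convex sets of weights. The Gaussian correlation inequality [13] says that the Gaussian measure of an intersection of such sets is at least the product of their measures. That product is at least $\frac12(2\Phi(\theta/8)-1)^J$. ∎

**Lemma B.2** (Stable argmax). *Let $F:\mathbb R^n\to\mathbb R$ be measurable and nondecreasing in the direction $\mathbf e$. Let $g_1,\dots,g_K$ be independent standard Gaussian vectors, and let $h>0$. Except with probability $2h\sqrt{2\log(2K)}$, all vectors in $\prod_i[F(g_i-h\mathbf e),F(g_i+h\mathbf e)]$ have the same argmax.*

*Proof.* Let $E_i(r)$ be the event that $i$ is the argmax of $(F(g_j+h\mathbf e))_j$ after $g_i$ is replaced by $g_i-r\mathbf e$. The events $E_i(0)$ partition the space. For $r\ge0$ we have $E_i(r)\subseteq E_i(0)$, so the $E_i(r)$ are disjoint. Differentiating the Gaussian density gives
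$$\Big|\frac d{dr}\sum_i\mathbb P[E_i(r)]\Big|=\Big|\sum_i\mathbb E\big[\mathbf 1_{E_i(r)}\langle g_i,\mathbf e\rangle\big]\Big|\le\mathbb E\max_i|\langle g_i,\mathbf e\rangle|\le\sqrt{2\log(2K)}.$$
Integrate over $[0,2h]$. On $E_i(2h)$, every vector in the box has argmax $i$. ∎

**Lemma B.3** (Output layer). *Fix two inputs of the output layer that differ in at most $\delta n$ coordinates at each time. Suppose that $\langle\mathbf e,a_t\rangle\ge\gamma\tau_t$ for all $t$. Then the labels differ with probability at most $\nu+C\sqrt{\delta\Lambda(\Lambda+\log T)}$.*

*Proof.* Let $F(g)$ be the count $N_T$ on the first input. By Lemma A.1, it is nondecreasing in the direction $\mathbf e$. Put $h=\gamma^{-1}\sqrt{8\delta\log(2Tn_L/\nu)}$. By (5), except with probability $\nu$, we have $|\langle g_i,a_t-a'_t\rangle|\le h\gamma\tau_t$ for all output neurons $i$ and all $t$. Lemma A.1 then places both counts of neuron $i$ in $[F(g_i-h\mathbf e),F(g_i+h\mathbf e)]$. Apply Lemma B.2. ∎

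*Proof of Theorem 2.* The bound is trivial unless $T\le\nu^{-1/2}\le\sqrt n$. Put $\delta_0=\nu$. For $1\le l<L$, let $\delta_l$ be the larger of $\nu$ and the fraction of neurons in layer $l$ whose two spike trains differ. Theorem 1, applied conditionally on the earlier layers, gives
$$\mathbb E[\delta_l\mid W^{(1)},\dots,W^{(l-1)}]\le CT\tau\Lambda^3\sqrt{\delta_{l-1}}.$$
This is trivial when $\delta_{l-1}>1/2$. Iterating with Jensen's inequality,
$$\mathbb E\sqrt{\delta_{L-1}}\le(CT\tau\Lambda^3)^{1-2^{1-L}}\nu^{1/2^L}.$$
By Lemma B.1, layer $L-1$ satisfies the hypothesis of Lemma B.3 except with probability $Te^{-cn}\le C\nu$. Apply that lemma conditionally, using $\log T\le\Lambda$. ∎

## Appendix C. Proof of Theorem 3

Here $\beta<1$. A centered Gaussian sequence $I_1,\dots,I_m$ with unit variances is *$\kappa$-innovative* if $\operatorname{Var}(I_k\mid I_1,\dots,I_{k-1})\ge\kappa$ for all $k$. Given the past, $I_k$ then falls in any prescribed interval of length $D$ with probability at most
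$$\psi(D)=2\Phi\big(D/(2\sqrt\kappa)\big)-1.$$
Note that $\psi(D)<1$ and $\psi(D)\le CD$. Constants in Lemmas C.1 and C.3 may depend on $\kappa$.

### C.1 Hidden layers

**Lemma C.1** (Forgetting). *Let $I_1,\dots,I_m$ be $\kappa$-innovative and $\epsilon\ge0$. Except with probability $Cm\epsilon+Ce^{-c\sqrt m}$, the spike $\sigma_m$ is the same for all initial carries in $[-m,m]$ and all current sequences within $\epsilon$ of $I$ in the supremum norm. If only the initial carry $0$ is allowed, the bound is $Cm\epsilon$.*

*Proof.* Assume $\epsilon\le1/m$. Let $J_k$ be the smallest closed interval containing all potentials attainable at step $k$, and let $D_k$ be its length. The interval $J_k-I_k$ is determined by the past. Call $k$ a *split* if $\theta\in J_k$. A split has conditional probability at most $\psi(D_k)$, and
$$D_{k+1}\le\beta D_k+2\epsilon+\theta\,\mathbf 1[k\text{ is a split}].$$
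It suffices to show that $m$ is not a split. With initial carry $0$, we have $D_k\le C\epsilon$ up to the first split, which proves the last claim.

In general, put $j=\lfloor\sqrt m\rfloor$. Since $D_1\le2m+2$, there is a constant $D_*$ with $D_k\le D_*$ for all $k>j$. After $r$ consecutive non-splits later than step $j$, the length is at most $\beta^rD_*+C\epsilon$. Also $1-\psi(D)\ge e^{-CD}$ on $[0,D_*]$. Hence each block $(ij,(i+1)j]$ with $1\le i<j$ is free of splits with conditional probability at least
$$\exp\Big(-C\sum_{r<j}(\beta^rD_*+C\epsilon)\Big)\ge c .$$
So some block is free of splits, except with probability $Ce^{-cj}$.

The probability that some split directly follows $j$ non-splits, all later than step $j$, is at most $Cm(\beta^j+\epsilon)$. Outside these two exceptional events, $m$ is not a split. ∎

Call a spike sequence $z$ *$(\kappa,m)$-fresh at $t$* if $z_t$ has distance at least $\sqrt{\kappa n}$ from the span of its $m$ predecessors, or of all its predecessors if $t\le m$. If $z$ is fresh throughout a window of length at most $m$, the currents it produces in that window are $\kappa$-innovative.

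**Lemma C.2** (Propagation). *Put $\lambda=\log(1/\nu)$ and $m_l=2^{L-l}\lceil\sqrt n\rceil$. There are constants $\kappa_l>0$ and numbers $\delta_l$, with $\nu\le\delta_l\le C\lambda^5\nu^{1/2^l}$, such that the following holds for each $0\le l<L$ and each $t$. Except with probability $Ce^{-cn^{1/4}}$, layer $l$ in the run on $x$ is $(\kappa_l,m_l)$-fresh at $t$, and the two runs differ there in at most $\delta_ln$ coordinates.*

*Proof.* We first record a fact. Let $\xi\in\{-1,1\}^n$ have independent coordinates with total variance at least $\alpha n$, and let $V$ be a subspace of dimension at most $\alpha n/2$. Then
$$\mathbb P[\operatorname{dist}(\xi,V)^2<\alpha n/8]\le Ce^{-c\alpha n}.\tag{8}$$
Indeed, the covariance of $\xi$ is at most the identity, so $\mathbb E\operatorname{dist}(\xi,V)^2\ge\alpha n-\dim V$. Talagrand's inequality [14] says that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by at least $r$ with probability at most $4e^{-r^2/16}$. So the median of the distance is at least $\sqrt{\alpha n/2}-8$, and (8) follows.

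We may assume that $n$ is large. The case $l=0$ follows from (8) and the hypothesis on $y$, with $\delta_0=\nu$.

For $l\ge1$, condition on the inputs and the earlier layers. By a union bound, we may assume that the conclusion for layer $l-1$ holds at all times in $(t_0,t]$, where $t_0=\max(0,t-2m_l)$. The neurons of layer $l$ are now independent, and their currents in this window are $\kappa_{l-1}$-innovative.

*Distance.* Take $m=\lceil C\lambda^2\rceil\le m_l$ and $\epsilon=4\sqrt{\delta_{l-1}\lambda}$. For one neuron, the currents of the two runs are within $\epsilon$ on the last $\min(m,t)$ steps, except with probability $2m\nu^2$. If $t>m$, both carries at time $t-m$ lie in $[-m,m]$ except with probability $C\nu$, by (6). If $t\le m$, both runs start with carry $0$.

By Lemma C.1, the two spikes at time $t$ differ with probability at most $\delta_l/3$, where $\delta_l=C\lambda^{5/2}\sqrt{\delta_{l-1}}\ge\sqrt\nu$. By Chernoff's bound, more than $\delta_ln$ neurons differ with probability at most $e^{-n\delta_l/3}\le e^{-\sqrt n/3}$. The recursion gives the stated bound on $\delta_l$.

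*Freshness.* Restart all neurons at $t_0$. By (6), Lemma C.1 with $\epsilon=0$, and a union bound, this changes no spike of the layer in $[t-m_l,t]$, except with probability $Cnm_le^{-c\sqrt{m_l}}$. So it suffices to treat the restarted layer.

Condition on its currents at the times in $(t_0,t)$. Its earlier spikes are then fixed. Its potentials at time $t$ are independent Gaussians with variances in $[\kappa_{l-1},1]$ and means $\mu_i$.

Before this conditioning, the $\mu_i$ are independent with bounded second moments, by (6). So, except with probability $e^{-cn}$, at least half of them satisfy $|\mu_i|\le C$. The corresponding spikes have conditional variance at least $c$. Apply (8). ∎

*Proof of Theorem 3(a).* Apply Lemmas B.1 and C.2 to layer $L-1$ at all times, and then Lemma B.3. This gives
$$\mathbb E\,\mathcal P(x,y)\le C\nu^{1/2^L}\Lambda^3(\Lambda+\log T)+CTe^{-cn^{1/4}}.$$
If $\log T\le cn^{1/4}/2$, the last term is at most $C/n\le C\nu$. Otherwise $\nu^{1/2^L}\log T\ge c/2$, and the claim is trivial. ∎

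### C.2 Removing the logarithm of the latency

For very large $T$, a small shift of the weights no longer dominates the perturbation at every time. We show that a second shift produces enough extra spikes to pay for the exceptional times.

**Lemma C.3** (Strict gain). *There is a constant $C_1$ such that the following holds for $0<\zeta\le c$ and $m\ge\zeta^{-C_1}$. Let $I_1,\dots,I_m$ be $\kappa$-innovative. Let $b_k,b^+_k\in[-1,1]$ be deterministic with $b^+_k-b_k\ge\zeta$. The neurons with currents $I+b$ and $I+b^+$ and zero initial carry satisfy*
$$\mathbb P[N^+_m-N_m<\zeta^{C_1}m]\le\zeta .$$

*Proof.* The difference $d_k=u^+_k-u_k$ is bounded and determined by the past. It satisfies $d_1>0$ and
$$d_{k+1}\ge\beta d_k+\zeta-\theta(\sigma^+_k-\sigma_k).$$
Call $k$ a *gain*, *tie* or *loss* according as $\sigma^+_k-\sigma_k$ is $1$, $0$ or $-1$.

A gain requires $d_k>0$, so $d_k\ge-\theta$ always. A loss requires $d_k<0$ and makes $d_{k+1}>0$. Thus losses occur only within maximal stretches on which $d<0$. Each such stretch directly follows a gain and contains at most one loss.

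Choose $1\le j\le C\log(1/\zeta)$ with $\beta^j\theta\le\zeta/2$. After $j$ consecutive ties, $d\ge\zeta/2$. Hence $N^+_m-N_m$ is at least the number of gains that are followed by $j$ ties.

Form $M=\lfloor m/(2j+1)\rfloor$ blocks of length $2j+1$. A tie always has conditional probability at least $\pi=1-\psi(C)>0$, and $\pi^j\ge\zeta^C$. The conditional mean $\mu_k$ of $u_k$ given the past is a centered Gaussian of bounded variance plus a bounded term. So we can choose $B\le C\sqrt{\log(1/\zeta)}$ with $\mathbb P[|\mu_k|>B]\le\zeta^2\pi^j$.

Call a block *ready* if it begins with $j$ ties and $|\mu_k|\le B$ at its middle step. Call it *successful* if it is ready and continues with a gain and $j$ ties. Given the past before its middle step, a ready block is successful with probability at least
$$c\zeta e^{-(B+\theta+1)^2/(2\kappa)}\pi^j\ge\zeta^C,$$
because $u_k\in[\theta-\zeta/2,\theta)$ forces a gain.

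By Chebyshev's inequality for martingales, a sum of $M$ adapted indicators is within $\sqrt M/\zeta$ of the sum of their conditional probabilities, except with probability $\zeta^2$. Apply this to the initial ties and to the successes. By Markov's inequality, at most $\pi^jM/4$ middle steps have $|\mu_k|>B$, except with probability $4\zeta^2$. So, except with probability $6\zeta^2\le\zeta$, the number of successes is at least
$$\zeta^C\big(\tfrac34\pi^jM-\sqrt M/\zeta\big)-\sqrt M/\zeta .$$
This exceeds $\zeta^{C_1}m$ when $C_1$ is large. ∎

*Proof of Theorem 3(b).* Put $\zeta=\nu/n_L$. We may assume that $\zeta$ is small, since otherwise the claim is trivial. Let $m=\lceil\zeta^{-C_1-2}\rceil$, with $C_1$ taken for $\kappa=\kappa_{L-1}$. The width condition ensures that $m\le\sqrt n$. If $T\le m^2$, use part (a). Otherwise cut $[T]$ into windows of length $m$ and a shorter remainder.

Call a window *good* if, at all its times, layer $L-1$ satisfies the conclusion of Lemma C.2 and $\langle\mathbf e,s^{(L-1)}_t\rangle\ge\gamma\sqrt n$. By Markov's inequality, at most a fraction $1/m$ of the windows are not good, except with probability $Cm^2e^{-cn^{1/4}}\le C\nu$. Condition on inputs and hidden layers for which this holds. At most $2T/m$ times then lie outside good windows.

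For a good window $Q$, let $F_Q(g)$ be the count in $Q$, in the run on $x$, of an output neuron restarted just before $Q$. Let $F$ be the sum of the $F_Q$ over good windows. All these functions are nondecreasing in the direction $\mathbf e$.

Take $h=C\sqrt{\delta_{L-1}\Lambda}$, with $C$ so large that $\gamma h\ge\zeta$ and $\mathbb P[|I_t-I'_t|>\gamma h]\le m^{-2}$ at all times in good windows. We may assume $h\le1/2$.

In each good window, except with probability $1/m$, the restarted counts of both runs lie in $[F_Q(g-h\mathbf e),F_Q(g+h\mathbf e)]$. An exception costs at most $m$ spikes. By Lemma A.1(ii) and (6), restarting changes the count in a window by $\mathcal O(1)$ in expectation. So there is $X\ge0$ with $\mathbb EX\le CT/m$ and
$$F(g-h\mathbf e)-X\le N_T,\,N'_T\le F(g+h\mathbf e)+X .$$
Except with probability $\zeta$, we have $X\le C\zeta^{C_1+1}T\le\zeta^{C_1}T/4$.

By Lemma C.3, each good window satisfies $F_Q(g+2h\mathbf e)-F_Q(g+h\mathbf e)\ge\zeta^{C_1}m$, except with probability $\zeta$. By Markov's inequality, at least half of them do so, except with probability $2\zeta$. The other differences are nonnegative, and good windows cover at least $T/2$ times. Thus
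$$F(g+2h\mathbf e)-F(g+h\mathbf e)\ge\zeta^{C_1}T/4 .$$
The same argument applies to $F(g-h\mathbf e)-F(g-2h\mathbf e)$.

Consequently, except with probability $5\zeta n_L=5\nu$, both counts of every output neuron $i$ lie in $[F(g_i-2h\mathbf e),F(g_i+2h\mathbf e)]$. Lemma B.2 bounds the remaining probability of a label change by $Ch\sqrt\Lambda\le C\nu^{1/2^L}\Lambda^4$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 5

Throughout, $\nu$ is small, and so $n\ge1/\nu$ is large.

**Step 1: the inputs.** For an even $q\ge4$, put
$$r_*=\frac1{1-\beta^q},\qquad\bar r=\frac1{1-\beta^{q-1}},\qquad b_0=\frac{1+\beta}2 .$$
Both $r_*$ and $\bar r$ tend to $1$ as $q\to\infty$. So we can fix $q$ and $\rho\in(0,1)$ such that
$$\beta\bar r<b<b+\beta(H-b)<1,\qquad H<1/\beta\tag{9}$$
whenever $|b-b_0|\le\rho$ and $|H-r_*|\le\rho$. By compactness, these inequalities hold with uniform slack.

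Let $J=\lceil c_0\nu^{-1/2}\rceil$, with $c_0$ small, and $M=\lceil C_0\log(1/\nu)\rceil$, with $C_0$ large. For $0\le j\le J$, put $k_j=\lfloor n/4\rfloor+j\lfloor n/(4J)\rfloor$.

Both inputs equal $(1,\dots,1)$ except at *pulses*, which come in $J$ rounds of $q$ pulses each. At a pulse of round $j\in[J]$, the first $k_j$ coordinates are $-1$. In $y$, the last $\lfloor\nu n\rfloor$ coordinates are also $-1$ at each pulse.

The first pulse occurs in $[2M,2M+q]$, and consecutive pulses are between $M$ and $M+q$ steps apart. In each round, the pulse times modulo $q$ are
$$\phi-1,\ \ \phi+\tfrac q2-1,\ \ \phi-2,\ \ \phi+\tfrac q2-2,\ \ \dots,\ \ \phi-\tfrac q2,\ \ \phi,\tag{10}$$
for a residue $\phi$ chosen below. The last pulse occurs at a time $t_2\le C\nu^{-1/2}\log(1/\nu)$.

**Step 2: a neuron that computes a parity.** Put $K=\theta\beta^{q-2}$. For a neuron of the first layer, define
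$$b=\frac1K\Big(\frac{\sum_iw_i}{1-\beta}-\theta\Big),\qquad H_j=b-\frac2K\sum_{i\le k_j}w_i,\qquad V=-\frac2K\sum_{i>n-\lfloor\nu n\rfloor}w_i .$$
The *height* of a pulse in round $j$ is $H_j$ in the run on $x$ and $H_j+V$ in the run on $y$. Write $H(t')$ for the height of the pulse at time $t'$. The normalized drive $Y_t=(A_t-\theta)/K$ is
$$Y_t=b-\beta^t(b+\theta/K)+\sum_{\text{pulses }t'\le t}\beta^{t-t'}\big(H(t')-b\big).$$

Suppose that $|b-b_0|\le\rho$ and that every height $H$ satisfies $\nu\le|H-r_*|\le\rho$. By (9), we have $Y_t<1/\beta$ at all times and $Y_t<1$ except at pulses. We also have $Y_t>\beta\bar r$ from some constant time $t_1$ on.

If the last spike was at time $t-k$, then by (4) the neuron fires at $t$ exactly when
$$Y_t\ge\beta^{k-q+1}r,\qquad r=\sum_{i\le t-k}\beta^{t-k-i}\sigma_i\ge1 .$$
Hence spikes are at least $q-1$ steps apart, which gives $r\le\bar r$. A gap of $q-1$ can end only at a pulse. From time $t_1$ on, the neuron fires whenever it has been silent for the preceding $q-1$ steps.

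So there is a spike in $[t_1,t_1+q]$, and all later gaps equal $q$ unless a pulse shortens one to $q-1$. Call the residue modulo $q$ of the latest spike the *phase*. The spikes up to time $t_1+q$ are determined by finitely many linear inequalities in $b$. So there is a fixed interval $\mathcal I\subseteq[b_0-\rho,b_0+\rho]$ of positive length on which the phase before the first pulse is constant. This constant is our $\phi$. Assume $b\in\mathcal I$.

At a pulse of height $H$ we have $|Y_t-H|\le C\beta^M$. We also have $|r-r_*|\le C\beta^M$, since the neuron has fired with period $q$ during the preceding $M-1$ steps. For large $C_0$, both errors are below $\nu/2$.

Therefore a pulse with $H<r_*$ changes no phase. A pulse at time $t$ with $H>r_*$ turns phase $t+1$ into phase $t$ and leaves all other phases unchanged.

Consider a round with height above $r_*$. By (10), its $i$th pair of pulses moves the phases $\phi-i+1$ and $\phi+q/2-i+1$ back by exactly one step each; here we use $q\ge4$. So the round exchanges $\phi$ and $\phi+q/2$. After time $t_2$, the neuron has period $q$ and phase
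$$\phi+\tfrac q2\,\#\{\text{rounds with height above }r_*\}\pmod q.\tag{11}$$

**Step 3: the parity changes with constant probability.** The sequence $U_j=H_j-H_0$ is a Gaussian random walk with step variance of order $1/J$. It is a Brownian motion sampled at bounded times, so $\mathbb P[\max_j|U_j|\le\rho/4]\ge c$. The variable $V$ is independent of $U$ and has variance of order $\nu$.

Given $(U,V)$, the pair $(b,H_0)$ is an invertible affine image of the sums of the $w_i$ over $i\le k_0$ and over $k_J<i\le n-\lfloor\nu n\rfloor$. These sums are independent, with variances of order one. The linear part of the map is fixed, and its shift is a fixed affine function of $U_J+V$. So the conditional density of $H_0$ is bounded above. When $|U_J+V|\le1$, the conditional density of $(b,H_0)$ is bounded below on every fixed compact set.

Let
$$\Omega=\big\{b\in\mathcal I,\ \max_j|U_j|\le\rho/4,\ \sqrt\nu\le V\le2\sqrt\nu\big\},\qquad X=\mathbf 1_\Omega\,\#\{j\in[J]:H_j<r_*\le H_j+V\}.$$
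Then $\mathbb EX\ge cJ\sqrt\nu$. If both $i$ and $j$ are counted, then $|H_i-r_*|\le2\sqrt\nu$ and $|U_i-U_j|\le2\sqrt\nu$. Hence
$$\mathbb E[X(X-1)]\le C\nu\sum_{i\ne j}\sqrt{J/|i-j|}\le CJ^2\nu .$$
These constants do not depend on $c_0$. So for small $c_0$,
$$\mathbb P[X=1]\ge\mathbb EX-\mathbb E[X(X-1)]\ge c .$$

On $\{X=1\}$, all heights are within $\rho$ of $r_*$. Excluding heights within $\nu$ of $r_*$ costs $CJ\nu=o(1)$. By (11), with probability at least $c$ the final phase is $\phi$ in one run and $\phi+q/2$ in the other.

After exchanging the names of $x$ and $y$ if necessary, each neuron belongs to each of the following sets with probability at least $c$.

- $S_{\rm slip}$: after $t_2$ it has period $q$, with phase $\phi$ on $x$ and $\phi+q/2$ on $y$.
- $S_{\rm lock}$: after $t_2$ it has period $q$ and phase $\phi$ in both runs.
- $S_{\rm off}$: it never fires in either run.

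For $S_{\rm lock}$, require $b\in\mathcal I$ and all heights in $[r_*-\rho,r_*-\nu]$. For $S_{\rm off}$, require $b<-\theta/K$ and all heights below $b$, so that all currents are negative. The density bound gives constant probability in both cases. With probability $1-Ce^{-cn}$, all three sets have size at least $cn$.

**Step 4: the first layer separates the runs.** Form $a_t$ and $a'_t$ from the outputs of a hidden layer. A quantity depending on the time and the run is *readable* if it equals $\langle v,a_t\rangle$ on $x$ and $\langle v,a'_t\rangle$ on $y$, for one vector $v$ with $\|v\|\le C$. The vector may depend on the weights of this and earlier layers.

The layer *separates from time $t_*$* if there are readable $\ell_0,\ell_1,\ell_2$ with the following values for $t_*\le t\le T$.

| | run on $x$ | run on $y$ |
|---|---|---|
| $\ell_0$ | $\le-1$ | $\le-1$ |
| $\ell_1$ | $\ge1$ when $t\equiv\phi\pmod q$ | $\le-1$ |
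| $\ell_2$ | $\le-1$ | $\ge1$ when $t\equiv\phi\pmod q$ |

For a set $S$ of at least $cn$ neurons, let
$$\varrho^S_t=\frac1{|S|}\sum_{i\in S}\sum_{k\le t}\beta^{t-k}\sigma_{k,i}.$$
Then $\varrho^S_t-\tau_t/2$ is readable, with $v=\sqrt n\,\mathbf 1_S/(2|S|)$.

In the first layer $\varrho^{\rm off}=0$. So $\varrho^{\rm slip}$, $\varrho^{\rm lock}$ and $o_t=(1-\beta)\tau_t=1-\beta^t$ are readable. A set with final phase $\phi'$ has $\varrho_t=r_*\beta^{(t-\phi')\bmod q}+\mathcal O(\beta^{t-t_2})$. Put $\chi=r_*(1-\beta^{q/2})/2$ and
$$\ell_0=-2o,\qquad\ell_1=\tfrac2\chi\big(\varrho^{\rm lock}+\varrho^{\rm slip}-(2r_*-\chi)o\big),\qquad\ell_2=\tfrac2\chi\big(\varrho^{\rm lock}-\varrho^{\rm slip}-\chi o\big).$$
Up to errors $\mathcal O(\beta^{t-t_2})$, these satisfy the table with $2$ in place of $1$. So the first layer separates from time $t_2+C$.

**Step 5: separation propagates.** Condition on a layer that separates from time $t_*$, with vectors $v_0,v_1,v_2$. A neuron of the next layer has *type $i$* if $\langle g,v_i\rangle\ge B\|v_i\|$. Such a neuron *errs* if it fires where row $i$ of the table prescribes a negative value, or is silent where that row prescribes a positive value.

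Given type $i$, its drive is $\ell_i\langle g,v_i\rangle/\|v_i\|^2$ plus a centered Gaussian of variance at most $(1-\beta)^{-2}$. The neuron is silent if $A_t<\theta$, and it fires if $A_t\ge\theta+\theta/(1-\beta)$. So for any constant $\delta>0$, a large constant $B$ makes the conditional probability of each error at most $\delta$.

Suppose the next layer is hidden, and let $S_i$ be its set of neurons of type $i$. By Hoeffding's inequality, except with probability $CTe^{-cn}$, every $S_i$ has size at least $cn$ and at most a fraction $2\delta$ of it errs at any time in either run. This exceptional probability is $o(1)$ if the constant in the upper bound on $T$ is small enough.

Take $\delta$ small and $t\ge t_*+C$. Then $\varrho^{S_i}_t\le0.1$ at the negative entries of row $i$, and $\varrho^{S_i}_t\ge0.9$ at its positive entries. The readable quantity $\tilde o_t=(1-\beta)(\tau_t-2\varrho^{S_0}_t)$ lies in $[0.9,1]$. Hence
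$$-2\tilde o,\qquad4\big(\varrho^{S_1}-\varrho^{S_0}-\tilde o/2\big),\qquad4\big(\varrho^{S_2}-\varrho^{S_0}-\tilde o/2\big)$$
show that the next layer separates from time $t_*+C$. By induction, with probability $1-o(1)$, layer $L-1$ separates from a time $t_*\le t_2+C$.

**Step 6: the label changes.** For the output layer, take $\delta=1/(64q)$. With probability at least $c$, neuron $1$ has type $1$ and neuron $2$ has type $2$. Given this, Markov's inequality shows that with probability at least $1/2$ they make at most $8\delta T$ errors in total.

On $x$, neuron $1$ then fires at least $(T-t_*)/q-1-8\delta T$ times, and neuron $2$ fires at most $t_*+8\delta T$ times. On $y$ the roles are reversed. For $T\ge Ct_*$, the first number exceeds the second, so the labels differ. ∎

### D.2 Proof of Proposition 6

Suppose the two inputs of a neuron differ in $\delta n\ge1$ coordinates. Its two currents are $U+V$ and $U-V$, with independent $U\sim\mathcal N(0,1-\delta)$ and $V\sim\mathcal N(0,\delta)$. The spikes differ with probability
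$$\pi=\mathbb P[|U-\theta|<|V|]\ge c\sqrt\delta .$$
Since $n\pi\ge c$, the Paley–Zygmund inequality shows that at least $n\pi/2$ neurons of a hidden layer differ with probability at least $c$. By induction, the inputs of the output layer differ in at least a fraction $c\nu^{1/2^{L-1}}$ of the coordinates, with probability at least $c$.

Condition on this. The first output neuron is silent in both runs with probability at least $1-2\Phi(-\theta)>0$. Independently, the second changes its spike with probability at least $c\nu^{1/2^L}$. When both events occur, the label changes. ∎
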